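# A Multilevel Low-Rank Newton Method with Unconditional Super-linear Rate and its Extension to Non-convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Newton methods replace the Newton system by a small model on a random subspace. The super-linear rate of one such method, SigmaSVD of Tsipinakis, Tigas and Parpas, rests on the hypothesis that the random subspace asymptotically contains the Newton direction. We show that this hypothesis fails almost surely. We then remove it, together with the accompanying spectral hypothesis, by adding one operation: after each step, two or more of the sampled directions are made conjugate and kept. On every non-degenerate self-concordant function with a minimizer, the new method converges almost surely at a doubly exponential rate, after a first phase of explicitly bounded length. This holds for every starting point, every truncation rank and every coarse dimension $N\ge2$, and no full gradient or Hessian is needed. For non-convex problems satisfying the Polyak–Łojasiewicz inequality, a variant converges with an order greater than one that depends only on $N$ and the rank $r$ of the Hessian at the limit. The order is two when $r\le N$.

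## 1 Introduction

A Newton method that sees its objective only through small random models raises two questions. 1. Can it converge super-linearly on problems with no special structure? 2. Can such a rate survive the loss of convexity? We answer both affirmatively.

Randomized subspace Newton methods generally have linear rates (Gower et al., 2019; Hanzely et al., 2020). Our starting point is the work of Tsipinakis, Tigas and Parpas (2026), abbreviated TTP. Their method, SigmaSVD, samples $N$ of the $n$ coordinates and truncates the spectrum of the reduced Hessian. Their main result (TTP, Theorem 3.2) gives a super-linear rate on self-concordant functions if two quantities tend to one along the run. The first measures how much of the Newton direction lies in the sampled subspace, and the second measures the flatness of the discarded spectrum. For non-convex functions with the Polyak–Łojasiewicz (PL) property, they prove a linear rate. We dispense with both hypotheses and obtain doubly exponential rates in both settings.

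Other fast rates for subspace methods rely on low rank or on the full space. Fuji et al. (2025) prove that their Gaussian subspace method is in general only linear, and that it is super-linear when the subspace is large relative to the rank of the Hessian. Higuchi et al. (2024) obtain a quadratic rate when $f$ factors through a fixed linear map of rank at most $N$ and is strongly convex in the reduced variables. We place no restriction on the rank, and our quadratic case allows a curved set of minimizers. The adaptive method of Tsipinakis, Parpas and Voigt (2025) is quadratic, but it tests coarse steps against full gradients and may revert to the full Newton step.

Quasi-Newton methods use a full gradient and order $n^2$ operations per iteration. Greedy and block variants attain local rates $\exp(-\Omega(k^2))$ (Rodomanov and Nesterov, 2021; Liu et al., 2023). Kumada et al. (2026) prove a global doubly exponential rate under strong convexity, using exact extreme eigenpairs of the full preconditioned Hessian. Our iterations use only $N$-dimensional derivatives, and their remaining arithmetic is linear in $n$. We know of no earlier super-linear rate for a random subspace method of this kind without a restriction on the Hessian.

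Several of our ingredients are known. Jacobi-like updates of pairs of search directions go back to Brodlie (1975) and Nazareth (1976). Leventhal and Lewis (2011) and Stich et al. (2016) learn a metric for random search. For a fixed matrix, the exact contraction used in Lemma B.1 is due to Detherage and Shah (2025). Our non-convex method uses conjugate Gram–Schmidt (Hestenes, 1980), the reuse of curvature (Shamanskii, 1967; Brent, 1973) and a safeguard similar to that of Gratton et al. (2025). Rebjock and Boumal (2023) treat full Newton-type methods near non-isolated minima. What we add is the analysis of the coupled process, in which the steps keep changing the Hessian to which the directions adapt.

## 2 Background and Method

We first recall the coarse model and explain why SigmaSVD has to be changed. We then describe the change.

### 2.1 The Coarse Model and the Standing Assumption

**Assumption 1.** The function $f$ is closed, convex and $C^3$ on an open domain in $\mathbb R^n$. It has a positive definite Hessian and a minimizer $x^*$, and $|D^3f(x)[h,h,h]|\le2(h^T\nabla^2f(x)h)^{3/2}$ for all $x$ and $h$.

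The Newton decrement is $\lambda(x)=(\nabla f(x)^T\nabla^2f(x)^{-1}\nabla f(x))^{1/2}$. For a prolongation operator $P_k\in\mathbb R^{n\times N}$, the *coarse model* at $x_k$ consists of
$$g_k=P_k^T\nabla f(x_k),\qquad G_k=P_k^T\nabla^2f(x_k)P_k .$$
Let $\sigma_{k,1}\ge\dots\ge\sigma_{k,N}$ be the eigenvalues of $G_k$, and fix a rank $0\le p<N$. The matrix $Q_k$ is obtained from $G_k$ by raising all eigenvalues below $\sigma_{k,p+1}$ to that value. The damped SigmaSVD step is
$$x_{k+1}=x_k-t_kP_kQ_k^{-1}g_k,\qquad t_k=\frac1{1+\hat\lambda_k},\qquad \hat\lambda_k=(g_k^TQ_k^{-1}g_k)^{1/2}.\tag{1}$$

In TTP, $P_k$ consists of $N$ uniformly sampled columns of the identity. Their super-linear rate requires
$$\mu_k:=\frac{(g_k^TG_k^{-1}g_k)^{1/2}}{\lambda(x_k)}\to1\qquad\text{and}\qquad\bar\varepsilon_k:=\frac{\sigma_{k,N}}{\sigma_{k,p+1}}\to1 .$$
A sharper analysis of the same iteration cannot give an unconditional result.

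**Proposition 2.1.** *Let Assumption 1 hold and $N<n$. Sample $P_k$ as in TTP, and use any step sizes $t_k\in[0,1]$ that do not increase $f$.*

*(i) Almost surely, either some $x_k$ equals $x^*$ or $\liminf\mu_k<1$.*

*(ii) There are a quadratic with condition number $2$ and a starting point for which $\|x_k-x^*\|\ge(2n)^{-k}$ for all $k$, whatever the samples.*

The proof is in Appendix A.

### 2.2 Keeping Conjugate Directions

We sample the columns of a matrix $W_k$ that changes during the run. We write $W[S]$ for the columns indexed by $S$, and index the rows and columns of $G_k$ by $S_k$.

**Algorithm 1 (Conjugated SigmaSVD).** Choose $2\le s\le N\le n$, $0\le p<N$ and $x_0\in\operatorname{dom}f$. Set $W_0=I$. For $k=0,1,\dots$:

1. Draw a uniform $N$-subset $S_k$ of $\{1,\dots,n\}$ and a uniform $s$-subset $J_k$ of $S_k$.
2. Form the coarse model with $P_k=W_k[S_k]$ and take the step (1).
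3. Set $W_{k+1}[J_k]=W_k[J_k]\,G_k[J_k,J_k]^{-1/2}$ and keep the other columns.

Step 3 needs no new derivatives. It costs $O(ns^2)$ operations, which is $O(n)$ for $s=2$. Prolongation costs $O(nN)$.

## 3 Conjugated Multilevel Newton Methods

We say that $e_k\to0$ with *order at least* $\rho>1$ if $\liminf k^{-1}\ln\ln(1/e_k)\ge\ln\rho$, finite termination included. Throughout, one iteration forms one coarse model.

### 3.1 Convergence Analysis for Self-concordant Functions

The probability that $J_k$ contains a given pair of indices is
$$\theta=\frac{s(s-1)}{n(n-1)} .$$
A *sweep* is a run of consecutive iterations whose sets $S_k$ cover $\{1,\dots,n\}$. An *epoch* is the shortest run, from a given start, that contains two disjoint sweeps and in which every pair of indices lies in some $J_k$. Its mean length $\tau$ is at most $(4\ln n+6)/\theta$.

Put $\Delta_k=f(x_k)-f(x^*)$ and $\omega(t)=t-\ln(1+t)$. Let $\kappa\ge1$ be such that the spectrum of $\nabla^2f(x_0)$ lies in $[1/\kappa,\kappa]$. The convergence has two phases.

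**Theorem 3.1.** *Under Assumption 1, Algorithm 1 satisfies $f(x_{k+1})\le f(x_k)-\omega(\hat\lambda_k)$ for all $k$. There are an absolute constant $C$ and a stopping time $k_*$ with the following properties.*

*(i) For each $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$k_*\le C\left(\frac{n\Delta_0}{\theta^2}+\frac1\theta\ln\frac{n\kappa}\alpha\right).$$

*(ii) Divide the iterations from $k_*$ onward into epochs. For every realization, if $j\ge1$ epochs are complete by time $k$, then*
$$\lambda(x_k)\le2^{-2^j}\qquad\text{and}\qquad1-\bar\varepsilon_k\le2^{-2^j}.$$
*If in addition the iterations $k,\dots,l-1$ form a sweep, then*
$$\lambda(x_l)\le\sqrt n\,2^{-2^j}\lambda(x_k).$$

*In particular, almost surely $\lambda(x_k)\to0$ with order at least $2^{1/\tau}$.*

Appendix B contains the proof. The theorem assumes nothing about the trajectory, and flatness of the coarse spectrum has become a conclusion. After $k_*$, an accuracy $\epsilon\le1/4$ is reached within $\tau\lceil\log_2\log_2(1/\epsilon)\rceil$ iterations on average. The initial conditioning enters only through a logarithm.

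For $N=n$ every iteration is a sweep, so $\lambda(x_{k+1})/\lambda(x_k)\to0$. This is the super-linear conclusion of TTP's Theorem 3.1 without its spectral hypothesis. For $N<n$, sweeps cannot be replaced by single iterations: Lemma B.4 shows that a late iteration leaves the unsampled components of $W_k^T\nabla f$ essentially unchanged.

### 3.2 Non-convex Functions under the Polyak–Łojasiewicz Inequality

Let $\mathcal L=\{x:f(x)\le f(x_0)\}$, with $f=+\infty$ outside its domain.

**Assumption 2.** The function $f$ is bounded below. For some $R>0$, it has a bounded and Lipschitz Hessian on the $R$-neighbourhood of $\mathcal L$.

**Assumption 3.** One of the following holds.

- (a) For some $\xi>0$, $\frac12\|\nabla f\|^2\ge\xi(f-\inf f)$ on $\mathbb R^n$.
- (b) The set $\mathcal L$ is compact. For each $\bar x\in\mathcal L$ with $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)\succeq0$, there is $\xi>0$ such that $\frac12\|\nabla f\|^2\ge\xi(f-f(\bar x))\ge0$ near $\bar x$.

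Case (a) is the PL condition used by TTP. Case (b) allows strict saddles and many local minima. Assumption 1 implies Assumptions 2 and 3(b).

The coarse Hessian may now be singular or indefinite, so we update $W$ by rotations. These also reveal which directions carry curvature, and the method concentrates its work on them. Below, a *Newton step on $P$* is $d=-PG^{-1}g$, with $(g,G)$ formed at the current point.

**Algorithm 2.** Choose $2\le N\le n$. Set $W=I$, with no column marked. Round $k=1,2,\dots$ has two parts.

1. *Sampling iteration.* Draw a uniform $N$-subset $S$ and form $(g,G)$ for $P=W[S]$. Write $G=U\operatorname{diag}(\sigma_i)U^T$ with $U$ orthogonal. Put $\nu=\|g\|^{1/2}$ and $\chi=\max\{0,-\min_i\sigma_i\}$.
   - If $\chi>\nu$, let $y$ be an eigenvector for $-\chi$ with $\|y\|=\chi$ and $g^Ty\le0$. Put $\Lambda=\chi^3$.
   - Otherwise let $Q=U\operatorname{diag}(\max\{|\sigma_i|,\nu\})U^T$ and $y=-Q^{-1}g$, with $y=0$ if $g=0$. Put $\Lambda=-g^Ty$.

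   Move to $x+tPy$ for the largest $t\in\{1,\frac12,\frac14,\dots\}$ that decreases $f$ by at least $t^2\Lambda/4$. Replace $W[S]$ by $PU$. A new column is marked exactly when its $\sigma_i$ is at least $1/k$.

2. *Cycles.* If any column is marked, run $k$ cycles. Each starts from a fresh copy $V$ of the marked columns. If $V$ has at most $N$ columns, the cycle is one Newton step on $V$. Otherwise split $V$ into the least number $m$ of blocks $V_1,\dots,V_m$ with at most $\lfloor N/2\rfloor$ columns each, and proceed as follows.
   - (a) For all $i<j$ in lexicographic order, take a Newton step on $P=[V_i,V_j]$. Then replace $[V_i,V_j]$ by $PL^{-T}$, where $G=LL^T$ is the Cholesky factorization.
   - (b) Make $m-1$ passes of Newton steps on $[V_1,V_2],[V_3,V_4],\dots$, with the last block alone if $m$ is odd.

   If in this part $G\not\succ0$ or $f(x+d)>f(x)-k^2\|d\|^3$, discard the step and end the round.

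Each iteration uses $O(nN^2)$ arithmetic, besides the coarse model and function values.

**Theorem 3.2.** *Under Assumptions 2 and 3, the iterates of Algorithm 2 converge almost surely to a local minimizer $x^*$. Let $r=\operatorname{rank}\nabla^2f(x^*)$ and $m=\lceil r/\lfloor N/2\rfloor\rceil$. Almost surely, counting all iterations, both $f(x)-f(x^*)$ and $\|\nabla f(x)\|$ tend to zero with order at least*
$$2\quad\text{if }r\le N,\qquad\qquad m^{1/m^2}\quad\text{if }r>N .$$

The proof is in Appendix C. The method is not told $r$, and the order does not involve $n$. Thus, when the Hessian is Lipschitz, the linear rate of TTP's Theorem 3.4 can be raised to a doubly exponential one for every $N\ge2$.

**Remark 3.1.** Both algorithms store the $n\times n$ matrix $W$, although an iteration uses only $N$ directions. These directions become dense, which for some objectives makes the coarse model more expensive than on coordinates. One could instead assemble the whole Hessian from $O(n^2/N^2)$ coarse models at a frozen point. Shamanskii's method would then have an order comparable to the case $r=n$ above, but it would solve systems and take steps in the full space.

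## 4 Conclusion

Keeping a few conjugate directions from each coarse model makes SigmaSVD doubly exponentially convergent on self-concordant functions, with no hypothesis on the samples or the spectrum. Under the PL inequality, the order is governed by the rank of the Hessian. We do not claim that the orders or the bound on $k_*$ are optimal, and Theorem 3.2 is asymptotic. Reducing the storage and testing the methods numerically remain for future work.

## References

- S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
- R. P. Brent. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.* 10, 1973.
- K. W. Brodlie. A new direction set method for unconstrained minimization without evaluating derivatives. *IMA J. Appl. Math.* 15, 1975.
- I. Detherage, R. Shah. A unified perspective on orthogonalization and diagonalization. arXiv preprint, 2025.
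- T. Fuji, P.-L. Poirion, A. Takeda. Theoretical analysis of the randomized subspace regularized Newton method for non-convex optimization. *Open J. Math. Optim.* 6, 2025.
- R. Gower, D. Kovalev, F. Lieder, P. Richtárik. RSN: Randomized subspace Newton. *NeurIPS*, 2019.
- S. Gratton, S. Jerad, Ph. L. Toint. Yet another fast variant of Newton's method for nonconvex optimization. *IMA J. Numer. Anal.*, 2025.
- F. Hanzely, N. Doikov, Y. Nesterov, P. Richtárik. Stochastic subspace cubic Newton method. *ICML*, 2020.
- M. R. Hestenes. *Conjugate Direction Methods in Optimization*. Springer, 1980.
- R. Higuchi, P.-L. Poirion, A. Takeda. Improving convergence guarantees of random subspace second-order algorithm for nonconvex optimization. arXiv:2406.14337, 2024.
- J. Kumada, N. Marumo, A. Takeda. Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. arXiv:2612.45875, 2026.
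- D. Leventhal, A. S. Lewis. Randomized Hessian estimation and directional search. *Optimization* 60, 2011.
- C. Liu, C. Chen, L. Luo. Symmetric rank-$k$ methods. arXiv:2303.16188, 2023.
- L. Nazareth. Generation of conjugate directions for unconstrained minimization without derivatives. *Math. Comp.* 30, 1976.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.
- A. Rodomanov, Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.* 31, 2021.
- V. E. Shamanskii. A modification of Newton's method. *Ukrainian Math. J.* 19, 1967.
- S. U. Stich, C. L. Müller, B. Gärtner. Variable metric random pursuit. *Math. Program.* 156, 2016.
- N. Tsipinakis, P. Parpas, M. Voigt. Adaptive multilevel Newton: a quadratically convergent optimization method. arXiv:2510.24967, 2025.
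- N. Tsipinakis, P. Tigas, P. Parpas. A multilevel low-rank Newton method with super-linear convergence rate and its application to non-convex problems. *TMLR*, 2026. arXiv:2305.08742.

## A Background and Proof of Proposition 2.1

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbb E_k$ is the expectation given the state before the $k$-th draw. Put $\|h\|_x^2=h^T\nabla^2f(x)h$.

We use the following standard consequences of Assumption 1 (Nesterov, 2018, Chapter 5; Boyd and Vandenberghe, 2004, Section 9.6). If $t=\|h\|_x<1$, then $x+h\in\operatorname{dom}f$ and
$$(1-t)^2\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-t)^{-2}\nabla^2f(x),\tag{2}$$
$$f(x+h)\le f(x)+\nabla f(x)^Th-t-\ln(1-t).\tag{3}$$
The sublevel sets are compact. We always have $f(x)-f(x^*)\ge\omega(\lambda(x))$, and $f(x)-f(x^*)\le\lambda(x)^2$ when $\lambda(x)\le0.68$.

From $\omega(t)=\int_0^t\frac u{1+u}\,du$ we get $\omega(t)\ge t^2/(2+2t)$, and $\omega(ct)\ge c^2\omega(t)$ for $c\in[0,1]$. Treating $\lambda\le\frac12$ and $\lambda>\frac12$ separately gives
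$$\omega(\lambda(x))\ge\tfrac13\min\{f(x)-f(x^*),\tfrac14\}.\tag{4}$$

**Proof of Proposition 2.1.** (i) Suppose the Newton direction $d_k$ is nonzero. Then
$$1-\mu_k^2=\min_y\|d_k-P_ky\|_{x_k}^2\big/\|d_k\|_{x_k}^2 .$$
With conditional probability $1-N/n$, the sample misses a specified entry of $d_k$ of largest modulus. In that case $1-\mu_k^2\ge1/(n\bar\kappa)$, where $\bar\kappa$ bounds the condition number of the Hessian on the initial sublevel set. By the conditional Borel–Cantelli lemma, this almost surely happens infinitely often unless the run reaches $x^*$.

(ii) Take $f(x)=\frac12x^T(I-\frac1{2n}\mathbf 1\mathbf 1^T)x$ and $x_0=\mathbf 1$. If $p\le N-2$, then $Q_k=I$, and a unit step sets each sampled coordinate to $\sum_jx_j/(2n)$. If $p=N-1$, then $Q_k=G_k$, and the new value is $\sum_{j\notin S_k}x_j/(2n-N)$. A damped step is a convex combination of the old point and the result of the unit step. So the smallest coordinate stays positive and shrinks by a factor of at most $2n$ per iteration. ∎

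## B Proof of Theorem 3.1

Put $B_k=W_k^T\nabla^2f(x_k)W_k$ and $v_k=W_k^T\nabla f(x_k)$. Then $g_k=v_k[S_k]$, $G_k=B_k[S_k,S_k]$ and $\lambda(x_k)^2=v_k^TB_k^{-1}v_k$.

Step 3 reads $W_{k+1}=W_kT_k$, where $T_k$ equals $B_k[J_k,J_k]^{-1/2}$ on $J_k\times J_k$ and the identity elsewhere. Write
$$\tilde B_k=T_kB_kT_k,\qquad D_k=\Delta_k-\Delta_{k+1},\qquad a_k=2\ln(1+\hat\lambda_k).$$
Since $G_k\preceq Q_k$, we have $\|x_{k+1}-x_k\|_{x_k}\le\hat\lambda_k/(1+\hat\lambda_k)$. Hence (3) gives
$$D_k\ge\omega(\hat\lambda_k)=e^{a_k/2}-1-a_k/2\ge a_k^2/8.\tag{5}$$
By (2), every Hessian along the step lies between $e^{-a_k}\nabla^2f(x_k)$ and $e^{a_k}\nabla^2f(x_k)$. In particular,
$$e^{-a_k}\tilde B_k\preceq B_{k+1}\preceq e^{a_k}\tilde B_k.\tag{6}$$

For $B\succ0$, with $b_i=B_{ii}$ and $c_i=(B^{-1})_{ii}$, define
$$\Gamma(B)=\Gamma'(B)+\Gamma''(B),\qquad\Gamma'(B)=\sum_i(b_ic_i-1),\qquad\Gamma''(B)=\sum_i(b_i+b_i^{-1}-2).$$
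All $2n$ terms are non-negative. Write $\Gamma_k=\Gamma(B_k)$.

**Lemma B.1.** *We have $\mathbb E_k\Gamma(\tilde B_k)\le(1-\theta)\Gamma_k$. If $\Gamma(B)\le\frac12$, then $\frac14I\preceq B\preceq4I$ and $\|B-I\|_F\le3\sqrt{\Gamma(B)}$.*

*Proof.* Drop the index $k$. For $i\notin J$, the numbers $b_i$ and $c_i$ do not change. For $i\in J$, the new $b_i$ equals $1$, and the new $c_i$ have sum $\sum_{i,j\in J}B_{ij}(B^{-1})_{ij}$. The expected change of $\Gamma'$ is therefore
$$\theta\sum_{i\ne j}B_{ij}(B^{-1})_{ij}=\theta\Big(n-\sum_ib_ic_i\Big)=-\theta\,\Gamma'(B).$$
Each term of $\Gamma''$ is set to zero with probability $s/n\ge\theta$ and is otherwise unchanged. This proves the first claim.

For the second, let $A=\operatorname{diag}(b_i)$, and let $t_j$ be the eigenvalues of $\hat B=A^{-1/2}BA^{-1/2}$. Then $\Gamma'=\sum_j(t_j+t_j^{-1}-2)$. So $\Gamma\le\frac12$ puts every $t_j$ and $b_i$ in $[\frac12,2]$, which bounds the spectrum of $B$. On this interval $(t-1)^2\le2(t+t^{-1}-2)$. Thus
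$$\|B-I\|_F^2\le4\|\hat B-I\|_F^2+\|A-I\|_F^2\le8\Gamma'+2\Gamma''.\qquad∎$$

**Lemma B.2.** *If $e^{-a}B\preceq B_+\preceq e^aB$, then $\sqrt{\Gamma(B_+)}\le e^a\big(\sqrt{\Gamma(B)}+\sqrt{2n}\,a\big)$.*

*Proof.* It suffices to show that the square root $\gamma$ of each of the $2n$ terms becomes at most $e^a(\gamma+a)$.

For a term of $\Gamma'$, let $\phi$ and $\psi$ be the $i$-th columns of $B^{1/2}$ and $B^{-1/2}$. Since $\phi^T\psi=1$, the number $\gamma$ is the area of the parallelogram they span. The new value is the area spanned by $A^{1/2}\phi$ and $A^{-1/2}\psi$, where now $A=B^{-1/2}B_+B^{-1/2}$.

Split $\psi=\phi/\|\phi\|^2+\psi_\perp$, so that $\|\phi\|\|\psi_\perp\|=\gamma$. Area is subadditive in its second argument, and $\psi_\perp$ contributes at most $e^a\gamma$. With $h=\phi/\|\phi\|$, the other part contributes
$$\big((h^TAh)(h^TA^{-1}h)-1\big)^{1/2}\le\sinh a\le ae^a,$$
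because $A+A^{-1}\preceq2\cosh(a)I$.

For a term of $\Gamma''$, we have $\gamma=2\sinh t$ with $t=|\ln b_i|/2$. The new value is at most $2\sinh(t+a/2)\le e^{a/2}\gamma+2\sinh(a/2)\le e^a(\gamma+a)$. ∎

The next lemma shows that the decrease of $f$ pays for the loss of conjugacy caused by moving.

**Lemma B.3.** *Let $M=240n/\theta$ and $Y_k=(1+\Gamma_k)e^{M\Delta_k}-1$. Then $\mathbb E_kY_{k+1}\le(1-\theta/100)Y_k$.*

*Proof.* Write $\tilde\Gamma=\Gamma(\tilde B_k)$ and $a=a_k$. By (6), Lemma B.2, Young's inequality and $2a\le\theta/4+4a^2/\theta$,
$$\Gamma_{k+1}\le e^{2a}\Big[(1+\tfrac\theta4)\tilde\Gamma+\frac{10na^2}\theta\Big]\le e^{4a^2/\theta}\Big[e^{\theta/2}\tilde\Gamma+\frac{13na^2}\theta\Big].$$
Using $n\ge2$ and (5), we obtain
$$1+\Gamma_{k+1}\le e^{15na^2/\theta}(1+e^{\theta/2}\tilde\Gamma)\le e^{MD_k/2}(1+e^{\theta/2}\tilde\Gamma).$$
Hence $1+Y_{k+1}\le e^{M\Delta_k}(e^{-MD_k/2}+e^{\theta/2}\tilde\Gamma)$. Since $e^{\theta/2}(1-\theta)\le1-\theta/2$, Lemma B.1 yields
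$$e^{-M\Delta_k}(Y_k-\mathbb E_kY_{k+1})\ge\tfrac\theta2\Gamma_k+\mathbb E_k(1-e^{-MD_k/2}).$$
We must show that the right side is at least
$$\tfrac\theta{100}\big(\Gamma_k+1-e^{-M\Delta_k}\big)=\tfrac\theta{100}e^{-M\Delta_k}Y_k .$$
If $\Gamma_k>\frac12$ or $v_k=0$, the term $\frac\theta2\Gamma_k$ suffices.

Otherwise put $\zeta=\|g_k\|^2/\|v_k\|^2\in[0,1]$, so that $\mathbb E_k\zeta=N/n\ge\theta$. Lemma B.1 gives $Q_k\preceq4I$ and $\lambda(x_k)^2\le4\|v_k\|^2$. Therefore $\hat\lambda_k^2\ge\zeta\lambda(x_k)^2/16$. By (4) and (5),
$$D_k\ge\tfrac\zeta{16}\,\omega(\lambda(x_k))\ge\tfrac\zeta{48}\min\{\Delta_k,\tfrac14\},$$
so $MD_k/2\ge\frac\zeta{96}\min\{M\Delta_k,1\}$. Since $1-e^{-t}\ge0.96t$ on $[0,\frac1{96}]$, it follows that
$$1-e^{-MD_k/2}\ge\tfrac\zeta{100}(1-e^{-M\Delta_k}).$$
Taking expectations finishes the proof. ∎

The second phase is analysed deterministically. For a vector or matrix $w$, let $|w|$ be the sum of the moduli of its entries. This norm is submultiplicative and dominates $\|\cdot\|$. Let $w^{\setminus\mathcal I}$ denote $w$ with the entries indexed by $\mathcal I$ set to zero. Define
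$$u_k=n^3v_k,\qquad E_k=n(B_k-I),\qquad z_k=\max\{|E_k|,|u_k|^{1/2}\}.$$

**Lemma B.4.** *There is an absolute constant $K\ge4$ such that $z_k\le1/K$ implies*
$$|u_{k+1}-u_k^{\setminus S_k}|\le Kz_k|u_k[S_k]|,$$
$$|E_{k+1}-E_k^{\setminus J_k\times J_k}|\le Kz_k|E_k[J_k,J_k]|+K|u_k[S_k]| .$$

*Proof.* Drop the index $k$ and assume $z\le\frac14$. All implied constants are absolute. With $F=B-I$, we have $|F|\le z/n$ and $|v|\le z^2/n^3$. The binomial series gives
$$|T-I|\le(1-|F[J,J]|)^{-1/2}-1\le|F[J,J]| .$$
The eigenvalues of $Q$ are among those of $G$, so $\|Q-I\|\le z/n$. Consequently $\hat\lambda$ and $a$ are $O(|g|)$, and $y=-Q^{-1}g/(1+\hat\lambda)$ satisfies $\|y+g\|=O(z|g|/n)$.

Let $\bar B$ be the average of $W^T\nabla^2f\,W$ along the step. Then $\|\bar B-I\|=O(z/n)$. Padding $y$ with zeros outside $S$, we get
$$W^T\nabla f(x_{k+1})=v+\bar By=v^{\setminus S}+e,\qquad\|e\|=O(z|g|/n).$$
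Since $J\subseteq S$, the matrix $T$ fixes $v^{\setminus S}$. Thus $v_{k+1}=v^{\setminus S}+Te$ with $|Te|=O(z|g|)$. Multiplying by $n^3$ gives the first bound.

The matrix $\tilde B-I$ vanishes on $J\times J$. It equals $F$ on $J^c\times J^c$ and $T[J,J]F[J,J^c]$ on $J\times J^c$. Hence
$$|\tilde B-I-F^{\setminus J\times J}|\le2|F|\,|F[J,J]| .$$
By (6), $|B_{k+1}-\tilde B|\le n^2(e^a-1)\|\tilde B\|=O(n^2|g|)$. Adding these estimates and multiplying by $n$ gives the second bound. ∎

**Lemma B.5.** *Suppose $|w_{i+1}-w_i^{\setminus\mathcal I_i}|\le q|w_i[\mathcal I_i]|+h_i$ for $0\le i<l$, where $0\le q\le\frac12$ and $h_i\ge0$. Put $h=\sum_{i<l}h_i$. Then*
$$|w_l|+\tfrac12\sum_{i<l}|w_i[\mathcal I_i]|\le|w_0|+h .$$
*If the sets $\mathcal I_i$ cover all entries, then $|w_l|\le2q|w_0|+2h$.*

*Proof.* Summing $|w_{i+1}|\le|w_i|-\frac12|w_i[\mathcal I_i]|+h_i$ proves the first claim. Under the covering condition, each entry of $w_l$ is the sum of the errors $w_{i+1}-w_i^{\setminus\mathcal I_i}$ in that entry, from the last time it was set to zero. Therefore
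$$|w_l|\le q\sum_{i<l}|w_i[\mathcal I_i]|+h\le2q(|w_0|+h)+h\le2q|w_0|+2h.\qquad∎$$

**Lemma B.6.** *Let $z=z_k\le1/(4K)$. Then $z_l\le2z$ for all $l\ge k$. If the iterations $k,\dots,l-1$ contain a sweep, then $|u_l|\le4Kz|u_k|$. If they contain an epoch, then $z_l\le8Kz^2$.*

*Proof.* Suppose $z_i\le2z$ for $k\le i<l$. Lemma B.4 lets us use Lemma B.5 with $q=2Kz$. Applied to $u$ with $h=0$, it gives $|u_l|\le z^2$ and $\sum_i|u_i[S_i]|\le2z^2$. Applied next to $E$, with $h\le2Kz^2\le z/2$, it gives $|E_l|\le2z$. The first claim follows by induction.

By Lemma B.5, $|u_i|$ is non-increasing for $i\ge k$, and each sweep multiplies it by at most $4Kz$. After two sweeps, $|u_l|^{1/2}\le4Kz^2$. In an epoch the sets $J_i\times J_i$ cover all entries, so $|E_l|\le2qz+2h\le8Kz^2$. ∎

**Proof of Theorem 3.1.** The descent property is (5). Let $\eta=1/(16K)$ and $k_*=\min\{k:z_k\le\eta\}$.

(i) Put $y_*=(\eta/3)^4n^{-7}$, and suppose $Y_k\le y_*$. Then $\Gamma_k\le y_*$ and $\omega(\lambda(x_k))\le\Delta_k\le y_*$, so $\lambda(x_k)\le2\sqrt{y_*}$. Lemma B.1 gives
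$$|E_k|\le3n^2\sqrt{y_*}\le\eta,\qquad|u_k|\le2n^{7/2}\lambda(x_k)\le\eta^2 .$$
Thus $k_*\le k$. Since $1+\Gamma_0\le2n\kappa^2$, Lemma B.3 and Markov's inequality yield
$$\Pr(k_*>k)\le2n\kappa^2y_*^{-1}\exp(M\Delta_0-\theta k/100),$$
which proves (i).

(ii) We have $8Kz_{k_*}\le\frac12$. By Lemma B.6 and induction, $8Kz_k\le2^{-2^j}$ once $j\ge1$ epochs are complete. The spectrum of $B_k$ lies within $z_k/2$ of $1$, so $1-\bar\varepsilon_k\le z_k$ and $\lambda(x_k)\le2|v_k|\le z_k$. Over a sweep, the spectra of $B_k$ and $B_l$ lie in $[\frac78,\frac98]$ and $|v_l|\le4Kz_k|v_k|$. Hence $\lambda(x_l)\le8Kz_k\sqrt n\,\lambda(x_k)$.

Finally, $k_*$ is an almost surely finite stopping time, so the later epoch lengths are independent and identically distributed. If each of $b$ items appears with probability at least $\theta$ per iteration, the mean time to see them all is at most
$$\sum_{t\ge0}\min\{1,b(1-\theta)^t\}\le(\ln b+2)/\theta .$$
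Using this once for pairs and twice for indices gives $\tau\le(4\ln n+6)/\theta$. By the strong law of large numbers, $j/k\to1/\tau$ almost surely, which gives the stated order. ∎

## C Proof of Theorem 3.2

Here $k$ counts rounds. Let $x^k$ and $W^k$ be the state at the start of round $k$, and let $g_k$ and $\chi_k$ belong to its sampling iteration. Let $\ell_k$ be the total length of the steps in round $k$. Put $B^k=(W^k)^T\nabla^2f(x^k)W^k$, and let $\beta_k$ be the Frobenius norm of its off-diagonal part. Every $W^k$ is orthogonal. The constants $c,C>0$ may depend on $f$, $x_0$ and $n$, but not on $k$.

**Lemma C.1.** *Under Assumption 2,*
$$f(x^k)-f(x^{k+1})\ge c\max\{\ell_k^3,\|g_k\|^2,\chi_k^4\}.\tag{7}$$
*Almost surely, $\nabla f(x^k)\to0$ and $\liminf\lambda_{\min}(\nabla^2f(x^k))\ge0$.*

*Proof.* The gradient is bounded on $\mathcal L$, since otherwise gradient steps of length $R/2$ would make $f$ unbounded below. So $g$, $G$ and $\nu$ are bounded in all sampling iterations.

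If $\chi>\nu$, then $\Lambda=\|y\|^3$ and $\|g\|^2\le\chi^4\le C\Lambda$. If $\chi\le\nu$ and $g\ne0$, then $\|y\|\le\nu$, so $\Lambda=y^TQy\ge\|y\|^3$. In this case also $\chi^4\le\|g\|^2\le\|Q\|\Lambda$ and $G\preceq Q$. The remaining case, $g=0=\chi$, is trivial.

In every case $y$ is bounded and, for $t\in(0,1]$,
$$tg^Ty+\tfrac12t^2y^TGy\le-\tfrac12t^2\Lambda .$$
When $t\|y\|<R$, the Taylor remainder is at most $Ct^3\Lambda$. So the accepted $t$ is bounded below, and the sampling iteration decreases $f$ by at least $c\Lambda$.

A cycle has either one step or $\binom m2+(m-1)\lceil m/2\rceil\le m^2$ steps. Part 2 of a round therefore has at most $kn^2$ steps $d$. By Hölder's inequality,
$$\Big(\sum\|d\|\Big)^3\le n^4\sum k^2\|d\|^3,$$
and the acceptance test bounds the last sum by the decrease of $f$. This proves (7).

Let $\zeta_k$ be the fraction of $\beta_k^2$ contained in the sampled block. Its conditional mean is $\vartheta=N(N-1)/(n(n-1))$, and we set $\zeta_k=\vartheta$ if $\beta_k=0$. The rotation diagonalizes this block and preserves the Frobenius norms of the other blocks. Hence
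$$\beta_{k+1}\le\sqrt{1-\zeta_k}\,\beta_k+C\ell_k.\tag{8}$$
Young's inequality gives $\mathbb E\beta_{k+1}^3\le(1-\vartheta/2)\mathbb E\beta_k^3+C\,\mathbb E\ell_k^3$. With (7), this shows $\sum_k\mathbb E\beta_k^3<\infty$.

Put $\psi_k=\max\{0,-\min_iB^k_{ii}\}$. Then
$$\mathbb E_k\|g_k\|^2=\tfrac Nn\|\nabla f(x^k)\|^2,\qquad\mathbb E_k\chi_k^4\ge\tfrac Nn\psi_k^4 .$$
By (7), the expectations of $\|\nabla f(x^k)\|^2$ and $\psi_k^4$ are summable as well. So $\beta_k$, $\psi_k$ and $\nabla f(x^k)$ tend to zero almost surely. It remains to note that $\lambda_{\min}(B^k)\ge-\psi_k-\beta_k$. ∎

From now on Assumption 3 also holds, and constants may depend on the realization.

**Lemma C.2.** *Almost surely, there is a local minimizer $x^*$ such that the iterates of round $k$ lie within $O(e^{-ck})$ of $x^*$. For some $\sigma_*>0$ and all large $k$, the matrix $V$ of marked columns has exactly $r$ columns, and every iterate $x$ of round $k$ satisfies*
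$$V^T\nabla^2f(x)V\succeq\tfrac12\sigma_*I,\qquad\|\nabla f(x)\|\le2\|V^T\nabla f(x)\|.\tag{9}$$

*Proof.* Let $f_\infty=\lim f(x^k)$. There is $\xi>0$ such that
$$\tfrac12\|\nabla f\|^2\ge\xi(f-f_\infty)\ge0\tag{10}$$
on a ball of fixed radius around each late $x^k$. In case (a), Lemma C.1 gives $f_\infty=\inf f$. In case (b), it shows that the limit points of $(x^k)$ form a compact set of second-order stationary points with value $f_\infty$, and we take a finite cover of that set.

Put $\zeta_k'=\|g_k\|^2/\|\nabla f(x^k)\|^2$, or $\zeta'_k=N/n$ if the gradient vanishes. The strong law for bounded martingale differences gives, almost surely,
$$\sum_{j\le k}\zeta_j'\sim\frac{Nk}n,\qquad Z_k:=\sum_{j\le k}\zeta_j\sim\vartheta k .$$
By (7) and (10), a late round multiplies $f-f_\infty$ by at most $1-c\zeta_k'$. So $f(x^k)-f_\infty$ decays exponentially, and by (7) so does $\ell_k$. The iterates therefore converge exponentially to a point $x^*$. By (10), it is a local minimizer.

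Unrolling (8) gives
$$\beta_{k+1}\le e^{-Z_k/2}\beta_1+C\sum_{j\le k}e^{-(Z_k-Z_j)/2}\ell_j .$$
Splitting the sum at $j=k/2$ shows that $\beta_k=O(e^{-ck})$.

Let $H_*=\nabla^2f(x^*)$, and let $\sigma_*$ be its least positive eigenvalue, or $1$ if $r=0$. By Weyl's inequality, the numbers $w^TH_*w$ for the columns $w$ of $W^k$ match the eigenvalues of $H_*$ up to $O(e^{-ck})$. A column created in round $k$ has $\sigma_i=w^TH_*w+O(e^{-ck})$. For large $k$, it is thus marked exactly when $w^TH_*w\ge\sigma_*/2$.

Almost surely every index is drawn infinitely often, so eventually this rule describes all columns. Exactly $r$ columns are then marked, and the first inequality in (9) follows. Since $H_*\succeq0$, we also have $H_*w\to0$ for the unmarked columns.

For the second inequality, follow the gradient flow from a late iterate $x$. By (10), $\sqrt{f-f_\infty}$ decreases at rate at least $\sqrt{\xi/2}$ per unit length. The path therefore has length at most $\|\nabla f(x)\|/\xi$, stays where (10) holds, and ends at a critical point $\bar x$. Consequently
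$$\nabla f(x)=H_*(x-\bar x)+o(\|\nabla f(x)\|).$$
For unmarked $w$ this gives $w^T\nabla f(x)=o(\|\nabla f(x)\|)$. Orthogonality of $W$ completes the proof. ∎

**Lemma C.3.** *On the event of Lemma C.2, suppose $r\ge1$. Then all cycles of late rounds are completed. A cycle that starts with gradient norm $\gamma$ ends with gradient norm $O(\gamma^2)$ if $r\le N$, and $O(\gamma^m)$ otherwise.*

*Proof.* The updates in a cycle preserve the range of $V$. By (9), every $G$ is positive definite, and every Newton step satisfies $\|d\|\le2\|\nabla f(x)\|/\sigma_*=O(e^{-ck})$. It decreases $f$ by at least $\sigma_*\|d\|^2/4-C\|d\|^3$. For large $k$ this is at least $k^2\|d\|^3$, so the step is accepted. After the step,
$$P^T\nabla f(x+d)=O(\|P\|\,\|d\|^2).\tag{11}$$
Together with (9), this settles the case $r\le N$.

Let $r>N$. A cycle has a bounded number of steps. So its iterates stay within $O(\gamma)$ of the first one, and their Hessians equal $H+O(\gamma)$, where $H$ is the Hessian at the first one. The copy $V$ starts with orthonormal columns. By (9) and induction over the steps, all factors $L^{\pm1}$ are bounded, and the singular values of $V$ stay in $[c,C]$.

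Just after the pair $(i,j)$ is treated in part (a), we have $V_i^THV_j=O(\gamma)$. We check that this estimate is preserved for earlier pairs. Since $L^{-T}$ is upper triangular, the update replaces $V_i$ by $V_iR_1$ and $V_j$ by $V_iR_2+V_jR_3$, with bounded $R_1,R_2,R_3$. Only earlier pairs containing $j$ need attention. They have the form $(i',j)$ with $i'<i$, and then $(i',i)$ was also treated earlier. Hence, at the end of part (a),
$$V_i^THV_j=O(\gamma)\qquad\text{for all }i\ne j .$$

Consider a pass of part (b) that starts with gradient norm $\gamma'=O(\gamma)$. Each of its steps has length $O(\gamma')$ and changes the gradient by $Hd+O(\gamma\gamma')$. By (11), the step leaves $V_i^T\nabla f=O(\gamma'^2)$ on its own blocks. On every other block it changes $V_i^T\nabla f$ by $O(\gamma\gamma')$. The pass visits all blocks, so by (9) it ends with gradient norm $O(\gamma\gamma')$. After $m-1$ passes the norm is $O(\gamma^m)$. ∎

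**Proof of Theorem 3.2.** Convergence is Lemma C.2. If $r=0$, then (9) shows that the gradient eventually vanishes, and there is nothing more to prove.

Let $r\ge1$ and write $\Delta=f(x)-f(x^*)$. Near $x^*$ we have
$$c\|\nabla f(x)\|^2\le\Delta\le C\|\nabla f(x)\|^2 .$$
The upper bound is (10). The lower bound follows from a short gradient step and local minimality.

Suppose $r>N$. By Lemma C.3, there is a constant $C'$ such that a late cycle takes $C'\Delta$ to at most $(C'\Delta)^m$. No iteration increases $\Delta$. A late round $k$ consists of one sampling iteration and $k$ cycles of at most $m^2$ iterations each. The first $j$ iterations thus contain at least $(1-o(1))j/m^2$ late cycles, and after them
$$\ln\ln(1/\Delta)\ge(1-o(1))\,\frac{j\ln m}{m^2}.$$
For $r\le N$ the same argument applies with exponent $2$ and cycles of length one. The comparison between $\Delta$ and $\|\nabla f\|^2$ gives the same order for the gradient. ∎
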